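# On the Long-Time Limit of Finite-Time Mutual Information in Colored Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shannon's formula $\frac12\int\log(1+S_X/S_N)\,\mathrm df$ is commonly taken to be the long-time limit of the mutual information per second between a stationary Gaussian signal and its observation in independent stationary Gaussian noise. In continuous time, however, this has remained a conjecture for general spectra. In this paper, we show that the conjecture is false even when every finite window carries finite information, and we determine broad conditions under which it is true. We first prove the formula for every band-limited signal in every noise satisfying the Paley–Wiener condition. Then we show that a stopband in the noise, wherever it lies, makes the formula fail for every signal whose Shannon rate is positive and finite. For finitely many stopbands, under a lower bound on the remaining noise and an integrability condition on the signal, we derive the true limit in closed form. Finally, among noises with a moderately varying spectral envelope, we characterize those for which the formula holds for all signals of finite information. Noise with triangular autocorrelation fails this test: it admits signals with arbitrarily small Shannon rate whose information per second tends to infinity.

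## I. Introduction

Shannon's analysis of the Gaussian waveform channel [1] assigns the information rate
$$
C_{\rm av}=\frac12\int_{-\infty}^{\infty}\log\left(1+\frac{S_X(f)}{S_N(f)}\right)\mathrm df \tag{1}
$$
to a stationary Gaussian signal with power spectral density (PSD) $S_X$ in independent stationary Gaussian noise with PSD $S_N$. A receiver, however, observes only a window of finite length $T$. Zhu, Zhang, Wan and Dai [2] studied the mutual information $I(T)$ in such a window. They found that $I(T)$ can be larger than $TC_{\rm av}$, which they called the exceed-average phenomenon. They expected the excess to be negligible in the long run,
$$
\lim_{T\to\infty} I(T)/T=C_{\rm av}, \tag{2}
$$
and left the proof open.

The question goes back to Gel'fand and Yaglom [3] and Pinsker [4]. For white noise, (2) is a limit theorem of Kac–Szegő type [5]. It is also known under rationality assumptions on the spectra [4], and the additive model was studied further by Solev [6]. Han and Song [7, eq. (55)] record the general statement as a long-standing conjecture. One degenerate failure is classical: if signal and noise have the same band-limited PSD, their paths are analytic and $I(T)=\infty$. The substantive question is therefore whether (2) holds when $I(T)$ is finite.

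In this paper, we answer this question. Our contributions are the following.

- We prove (2) for every band-limited signal in every noise satisfying the Paley–Wiener condition. No smoothness of the spectra and no bound on their ratio are assumed. Two further sufficient conditions cover signals of unlimited bandwidth (**Theorem 1**).
- We prove that (2) fails whenever the noise PSD vanishes on an interval and $0<C_{\rm av}<\infty$. For finitely many stopbands, under a lower bound on the noise elsewhere and an integrability condition on the signal, the limit is (1) with $\mathrm df$ replaced by an explicit $\nu(f)\,\mathrm df$, where $\nu>1$ (**Theorem 2**). The water-filling rule changes accordingly (**Corollary 1**).
- For noise with a moderate envelope $m$, defined in Section V, we prove that (2) holds for all signals with finite $I(T)$ if and only if $\int\log^+(cm/S_N)<\infty$ for some $c>0$ (**Theorem 3**). In particular, (2) can fail for a noise with finite memory.

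Our tools come from the theory of Christoffel functions. The local estimates follow ideas of Máté, Nevai and Totik [8], whose theorem was extended to Krein systems by Gubkin [9]. The density $\nu$ plays the role of the equilibrium density in Totik's theorem for polynomials [10]. It comes from the majorant of Akhiezer and Levin [11], which also appears in Widom's work on the sine kernel [12].

*Organization*: Section II expresses $I(T)$ through a reproducing kernel. Section III gives sufficient conditions for (2), Section IV treats stopbands, and Section V gives the exact criterion. Section VI concludes. The three theorems are proved in the appendices.

*Notations*: Logarithms are natural, and $\log^\pm x=\max(\pm\log x,0)$; in (1), $0/0=0$; $\hat u(f)=\int u(t)e^{-2\pi{\rm i}ft}\,\mathrm dt$; $\mathrm{sinc}(x)=\sin(\pi x)/(\pi x)$; $\Phi_T(x)=T\,\mathrm{sinc}^2(Tx)$ is the Fejér kernel; $\|F\|_w^2=\int|F|^2w$; $\mathbb 1_B$ and $|B|$ are the indicator and the measure of a set $B$; $y=\operatorname{Im}z$; $A$ denotes a constant independent of $T$, which may change from line to line, while $A_T$ may depend on $T$.

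## II. Expressions for the Finite-Time Mutual Information

In this section, we set up the model in Subsection II-A, derive a kernel formula for $I(T)$ in Subsection II-B, and bound the kernel locally in Subsection II-C.

### A. System Model

By a *PSD* we mean an even measurable function $w\ge0$ with $\sup_f\int_f^{f+1}w<\infty$. This includes finite-power spectra and white noise. Let $Y=X+N$, where $X$ and $N$ are independent, real, zero-mean stationary Gaussian processes with PSDs $S_X$ and $S_N$. A noise PSD is always assumed not to vanish almost everywhere (a.e.).

By stationarity we may use the window $[-T/2,T/2]$. Let $\mathcal W_T$ be the space of Fourier transforms of complex functions in $\mathcal L^2([-T/2,T/2])$. On $\mathcal W_T$, both $F(f)$ and $\|F\|_w$ are continuous in the $\mathcal L^2$ norm, because $\sum_n\sup_{[n,n+1]}|F|^2\le2\int(|F|^2+|F'|^2)$.

Let $u_1,\dots,u_n$ be linearly independent real functions on the window, and let $V\subset\mathcal W_T$ be the span of their transforms. For a signal PSD $s$ and a noise PSD $w$, the measurements $\int u_jY$ carry the information
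$$
I_V(s|w)=\frac12\log\frac{\det\Gamma_V(w+s)}{\det\Gamma_V(w)},\qquad \Gamma_V(w)=\Big[\int\hat u_j\overline{\hat u_k}\,w\Big]_{j,k}. \tag{3}
$$
Put $I_T(s|w)=\sup_VI_V(s|w)$. The finite-time mutual information is $I(T)=I_T(S_X|S_N)$, and the rate is $C(T)=I(T)/T$. For finite-power processes this agrees with the dense-sampling definition of [2], by mean-square continuity.

### B. A Kernel Formula

Define
$$
K_T^w(f)=\sup_{0\ne F\in\mathcal W_T}\frac{|F(f)|^2}{\|F\|_w^2}. \tag{4}
$$
This function decreases when $w$ increases, and $K_T^{\eta w}=K_T^w/\eta$.

**Lemma 1 (Kernel formula).** *We have*
$$
I_T(s|w)=\frac12\int_0^1\!\!\int s(f)\,K_T^{w+\theta s}(f)\,\mathrm df\,\mathrm d\theta. \tag{5}
$$
*Moreover, $I_T(s|w)$ increases with $s$ and $T$, decreases with $w$, and satisfies*
$$
I_T(s_1+s_2|w)=I_T(s_1|w)+I_T(s_2|w+s_1), \tag{6}
$$
$$
\tfrac12\log\Big(1+\int sK_T^w\Big)\le I_T(s|w)\le\tfrac12\int sK_T^w. \tag{7}
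$$

*Proof:* Let $K_V^w$ be the supremum (4) restricted to $V$. It equals $\sum_j|F_j|^2$ for any $w$-orthonormal basis $(F_j)$ of $V$. Jacobi's formula gives
$$
\frac{\mathrm d}{\mathrm d\theta}\log\det\Gamma_V(w+\theta s)=\int sK_V^{w+\theta s},
$$
which is (5) for $V$. Along an increasing sequence $V_n$ with dense union, $K_{V_n}\uparrow K_T$. Monotone convergence now gives (5) and shows that $I_{V_n}\uparrow I_T$.

The monotonicity statements and (6) follow from (3) and (5). Finally, (7) follows from $1+\operatorname{tr}\mathbf H\le\det(\mathbf I+\mathbf H)\le e^{\operatorname{tr}\mathbf H}$ for positive semidefinite $\mathbf H$. ∎

The next lemma bounds the information lost when the notches of a noise spectrum are filled in.

**Lemma 2 (Filling the notches).** *Let $v$ be a PSD and $w'=\max(w,v)$. Then*
$$
I_T(s|w)\le I_T(s|w')+\frac12\int vK_T^{w'}\log^+\frac vw. \tag{8}
$$

*Proof:* By monotonicity and (6), $I_T(s|w)\le I_T(w'-w|w)+I_T(s|w')$. Choose a basis $(F_j)$ of $V$ that is orthonormal for $w'$ and orthogonal for $w$. Jensen's inequality for the probability densities $|F_j|^2w'$ gives
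$$
2I_V(w'-w|w)=-\sum_j\log\int|F_j|^2w\le\int K_V^{w'}\,w'\log\frac{w'}{w}.
$$
Now use $K_V\le K_T$ and $w'\log(w'/w)=v\log^+(v/w)$. ∎

### C. Local Bounds on the Kernel

**Lemma 3 (Local bounds).** *(a) At every Lebesgue point $f$ of $w$,*
$$
\liminf_{T\to\infty}K_T^w(f)/T\ge1/w(f). \tag{9}
$$
*(b) Let $D$ be a disk with real center $f_0$ and radius $r$, let $J=D\cap\mathbb R$, and let $\kappa>0$. Suppose that $w$ has a positive lower bound on $J$, and that*
$$
\oint_{\partial D}|F(z)|e^{-\pi\kappa T|y|}\,|\mathrm dz|\le A\|F\|_w\qquad(T\ge1,\ F\in\mathcal W_T). \tag{10}
$$
*Then, for $|f-f_0|\le r/2$,*
$$
K_T^w(f)^{1/2}\le\Big[\kappa T\Big(\Phi_{\kappa T}*\frac{\mathbb 1_J}{w}\Big)(f)\Big]^{1/2}+\frac Ar. \tag{11}
$$
*In particular, on this interval $K_T^w/T$ is uniformly bounded, and $\limsup K_T^w/T\le\kappa/w$ a.e.*

*Proof:* For (a), take $F(x)=\mathrm{sinc}(T(x-f))$ in (4). Then $T\|F\|_w^2=(\Phi_T*w)(f)\to w(f)$.

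For (b), we use the identity
$$
F(f)=\int_JF(x)\frac{\sin(\pi\kappa T(x-f))}{\pi(x-f)}\,\mathrm dx+\frac1{2\pi{\rm i}}\oint_{\partial D}\frac{F(z)e^{\pm{\rm i}\pi\kappa T(z-f)}}{z-f}\,\mathrm dz,
$$
where $\pm$ is the sign of $y$. To obtain it, indent $J$ below $f$, split the sine into two exponentials, and deform their paths to the upper and lower semicircles, respectively. Apply Cauchy–Schwarz to the first integral and (10) to the second. ∎

## III. Convergence to the Average Mutual Information

In this section, we give three sufficient conditions for (2). A PSD $w$ satisfies the *Paley–Wiener condition* if
$$
\int\frac{\log^-w(f)}{1+f^2}\,\mathrm df<\infty. \tag{12}
$$
This is the classical condition for a noise to be causally filtered white noise.

We call a positive, even, bounded, continuous function $m$ *moderate* if, for some $\beta>0$ and $0<\gamma<1$,
$$
m(f+x)\le\beta e^{\beta|x|^\gamma}m(f)\qquad(f,x\in\mathbb R). \tag{13}
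$$
Examples are $(1+|f|)^{-d}$ with $d\ge0$, and $e^{-|f|^\gamma}$.

**Theorem 1 (Validity of Shannon's formula).** *For all spectra, $\liminf C(T)\ge C_{\rm av}$. Moreover, $C(T)\to C_{\rm av}$ in each of the following cases.*

1. *$S_X$ has bounded support, and $S_N$ satisfies (12).*
2. *There is a moderate $m$ such that $S_X\le m$ for all large $|f|$ and $\int\log(1+m/S_N)<\infty$.*
3. *There is a moderate $m$ such that $\int S_X/m<\infty$ and $\int\log^+(m/S_N)<\infty$.*

*Proof:* See Appendix A. ∎

*Remark 1:* Both examples of [2] are covered. The sinc-correlated signal in exponentially correlated noise falls under case 1. The exponentially correlated signal in white noise falls under case 2.

*Remark 2:* If $S_X$ is itself moderate, then (2) holds for every noise. Indeed, either $C_{\rm av}=\infty$ and the lower bound suffices, or case 2 applies with $m=S_X$.

## IV. A Closed-Form Limit for Noise with Stopbands

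In this section, we derive the formula that replaces (1) when the noise has stopbands. We then optimize it over the signal and discuss its relation to the Shannon–Hartley theorem.

### A. The Corrected Formula

Let $a_1<b_1<\dots<a_p<b_p$, where $p\ge1$, and suppose that $E=\mathbb R\setminus\bigcup_j(a_j,b_j)$ is symmetric. Put $\Delta(z)=\prod_j(z-a_j)(z-b_j)$. Let $Q$ be the monic polynomial of degree $p$ with
$$
\int_{a_j}^{b_j}\frac{Q(x)}{\sqrt{|\Delta(x)|}}\,\mathrm dx=0\qquad(1\le j\le p).
$$
A real polynomial satisfying these $p$ conditions has a zero in each $(a_j,b_j)$. Hence no nonzero polynomial of degree below $p$ satisfies them, so $Q$ exists and is unique. Define
$$
\nu(f)=\frac{|Q(f)|}{\sqrt{|\Delta(f)|}}\qquad(f\in\operatorname{int}E), \tag{14}
$$
$$
C_E=\frac12\int_E\log\left(1+\frac{S_X(f)}{S_N(f)}\right)\nu(f)\,\mathrm df. \tag{15}
$$

**Theorem 2 (Exceed-average phenomenon of first order).** *We have $\nu>1$. Suppose that $S_N=0$ outside $E$.*

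*(a) For every signal, $\liminf C(T)\ge C_E$. In particular, (2) fails whenever $0<C_{\rm av}<\infty$.*

*(b) Suppose also that $S_N\ge m$ on $E$ for a moderate $m$, that $S_X=0$ outside $E$, and that $\int_ES_X\nu/m<\infty$. Then $I(T)<\infty$ for all $T$, and $C(T)\to C_E<\infty$.*

*Proof:* See Appendix B. ∎

For example, remove the band $(-a,a)$ from white noise. Then $\nu(f)=|f|/\sqrt{f^2-a^2}$. If the signal occupies $a\le|f|\le W$ with constant signal-to-noise ratio $\rho$, then
$$
\lim_{T\to\infty}C(T)=\sqrt{W^2-a^2}\,\log(1+\rho),\qquad C_{\rm av}=(W-a)\log(1+\rho). \tag{16}
$$

*Remark 3:* The stopband need not be near the signal. In the first example of [2], the signal occupies $|f|\le5$. Removing from the noise any symmetric pair of bounded bands beyond this range leaves (1) unchanged, but strictly increases the limit.

### B. The Limit of the Finite-Time Capacity

Let $B$ be a symmetric finite union of nondegenerate compact intervals, and let $P>0$. Let $C^*(T)$ be the supremum of $C(T)$ over all PSDs $S_X$ supported in $B$ with $\int S_X\le P$.

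**Corollary 1 (Water-filling with a curved surface).** *Suppose either that $S_N$ satisfies (12), in which case put $\nu\equiv1$, or that $S_N$ is as in Theorem 2(b) and $B\subset\operatorname{int}E$. Then*
$$
\lim_{T\to\infty}C^*(T)=\frac12\int_B\nu\log^+\frac{\mu\nu}{S_N},\qquad\text{where }\int_B(\mu\nu-S_N)_+=P. \tag{17}
$$

*Proof:* For the lower bound, apply Theorem 1 or 2 to $S_X=(\mu\nu-S_N)_+\mathbb 1_B$.

For the upper bound, enlarge the intervals of $B$ slightly to obtain $B'$. Put $s=(\mu\nu-S_N)_+\mathbb 1_{B'}$ and $w=S_N+s$. Concavity of $\log\det$ gives, for every admissible $S_X$,
$$
I_T(S_X|S_N)\le I_T(s|S_N)+\frac12\int(S_X-s)K_T^w.
$$
Condition (10) holds on small disks around each $f_0\in B$, with $\kappa$ arbitrarily close to $\nu(f_0)$. This is shown in Step 1 of Appendix A and Step 3 of Appendix B. Since $w\ge\mu\nu$ near $B$, (11) and compactness give $K_T^w/T\le1/\mu+o(1)$ uniformly on $B$.

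On the other hand, $w=\mu\nu$ wherever $s>0$. Fatou's lemma, with (9) or (24), therefore gives $\liminf\int sK_T^w/T\ge P/\mu$. Hence $\limsup C^*(T)\le\frac12\int_{B'}\nu\log^+(\mu\nu/S_N)$. Let $B'$ shrink to $B$. ∎

### C. Compatibility with the Shannon–Hartley Theorem

Under (12), Corollary 1 gives exactly Shannon's water-filling capacity. Thus even a stationary input adapted to each window length gains nothing at first order. With stopbands, the limit is strictly larger, as one sees by inserting Shannon's own input into (15).

The larger rate is achievable by coding. If $r_k$ are the canonical correlations of $X$ and $Y$ in the window, the information density has variance $\sum r_k^2\le2I(T)$. Under Theorem 2(b) it is therefore stable in the sense of [4]. Random codewords drawn from the law of $X$ achieve every rate below $C_E$ per second of observation.

There is no conflict with the Shannon–Hartley theorem. The band-limited codewords extend beyond the window, and their restrictions to the window leak into the noise-free stopbands. For finite-power signals, any positive white noise floor restores (2), by case 3 of Theorem 1 with constant $m$.

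## V. A Necessary and Sufficient Condition on the Noise

In this section, we show that stopbands are not the only obstruction, and we identify all obstructions for noises whose overall level varies moderately.

We say that $S_N$ has the *moderate envelope* $m$ if $m$ is moderate and there are $c_0,L>0$ such that:

- $\int_f^{f+1}S_N\le m(f)/c_0$ for all $f$;
- the set $\{S_N\ge c_0m\}$ has measure at least $c_0$ in every interval of length $L$.

No lower bound is imposed on the rest of the spectrum.

**Theorem 3 (Exact criterion).** *Suppose that $S_N$ has the moderate envelope $m$. For each $T>0$, $I(T)$ is finite if and only if $\int S_X/m<\infty$. Relation (2) holds for all such signals if and only if*
$$
\int\log^+\frac{c\,m(f)}{S_N(f)}\,\mathrm df<\infty\qquad\text{for some }c>0. \tag{18}
$$
*Suppose that (18) fails and that there is no interval on which $S_N$ vanishes a.e. Then, for every $\varepsilon>0$, there is a finite-power signal PSD with*
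$$
I(T)<\infty\ \text{ for all }T,\qquad C_{\rm av}<\varepsilon,\qquad C(T)\to\infty.
$$

*Proof:* See Appendix C. ∎

Condition (18) says that, on a decibel plot, the notches of the noise have finite total area below some fixed level relative to the envelope.

For example, let $N$ be white noise averaged over one second. Its autocorrelation is $(1-|\tau|)_+$, and its PSD is $\mathrm{sinc}^2(f)$. It satisfies (12) and has the envelope $m=1/(1+f^2)$. For each $c>0$, every nonzero integer contributes at least a fixed positive amount to the integral in (18). Hence (2) fails for some signals, although values of the noise more than one second apart are independent.

*Remark 4:* A signal with a line spectrum shows the mechanism explicitly. In this noise, take
$$
X(t)=\sum_{k\ge1}k^{-5/2}\big(\xi_k\cos2\pi kt+\xi_k'\sin2\pi kt\big),
$$
with independent standard Gaussian coefficients. Integrate $\mathrm dY$ against $\sqrt2\cos2\pi kt$ and $\sqrt2\sin2\pi kt$ on each of $n$ consecutive unit intervals. This gives independent channels, two for each $k$. Each observes a constant of variance $2\pi^2k^{-3}$ in the noise $Z_{j+1}-Z_j$, where the $Z_j$ are independent standard Gaussians. The entries of the inverse noise covariance sum to $n(n+1)(n+2)/12$, so
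$$
I(n)\ge\sum_{k\ge1}\log\Big(1+\frac{\pi^2n^3}{6k^3}\Big)\ge n\log\Big(1+\frac{\pi^2}6\Big).
$$
A periodic signal thus delivers information at a positive rate, through ever higher frequencies.

## VI. Conclusions

In this paper, we showed that Shannon's spectral formula is not in general the long-time limit of the finite-time information rate, even when that limit exists and is finite. The formula is correct for band-limited signals in Paley–Wiener noise. For noise with a moderate envelope, it is correct for all signals of finite information exactly when (18) holds. For finitely many stopbands, under the hypotheses of Theorem 2(b), it must be replaced by (15). A criterion for noises without a moderate envelope, and the exact limit for infinitely many stopbands, are left for future work.

## Appendix A: Proof of Theorem 1

The lower bound follows from (5), (9) and Fatou's lemma, because
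$$
\int_0^1\frac{S_X}{S_N+\theta S_X}\,\mathrm d\theta=\log\Big(1+\frac{S_X}{S_N}\Big).
$$
It remains to prove the upper bounds.

*Step 1: Growth off the real axis.* Write $\mathcal P[g](z)=\frac1\pi\int\frac{|y|\,g(t)}{|t-z|^2}\,\mathrm dt$. Let $w$ satisfy (12), and let $F\in\mathcal W_T$. The functions $F(z)e^{\pm{\rm i}\pi Tz}$ are bounded in the upper and lower half-planes, respectively. The Poisson and Jensen inequalities give
$$
\log|F(z)|^2-2\pi T|y|\le\mathcal P[\log|F|^2](z)\le\log\mathcal P[|F|^2w](z)+\mathcal P[\log^-w](z).
$$
Therefore
$$
|F(z)|^2\le\frac{\|F\|_w^2}{\pi|y|}\exp\big(2\pi T|y|+\mathcal P[\log^-w](z)\big). \tag{19}
$$
Suppose that $w$ has a positive lower bound on a neighborhood of $\overline D\cap\mathbb R$. Then $\mathcal P[\log^-w]$ is bounded on $\partial D$. Since $|y|^{-1/2}$ is integrable on $\partial D$, condition (10) holds with $\kappa=1$.

*Step 2: Choice of a cutoff frequency.* Assume case 1, with $S_X$ supported in $[-W,W]$. Put $\ell=\log^-S_N$. The function $\ell^*(x)=\sup_{0<y\le1}\mathcal P[\ell](x+{\rm i}y)$ is even and finite a.e. Hence we can choose $\Lambda$ and $R>W$ such that $R$ belongs to $G=\{\ell^*\le\Lambda\}$ and is a density point of $G$.

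Let $w_0=1$ on $[-R,R]$ and $w_0=S_N$ elsewhere. We claim that, for all large $T$,
$$
K_T^{w_0}(f)\le AT\qquad(|f|\le R). \tag{20}
$$
For $|x|\le R$ and $0<y\le1$, monotonicity of the Poisson kernel gives
$$
\mathcal P[\log^-w_0](x+{\rm i}y)\le\mathcal P[\ell](R+{\rm i}y)+\mathcal P[\ell](-R+{\rm i}y)\le2\Lambda.
$$
The bound $2\Lambda$ also holds for $x\in G$.

For large $T$ and every $|f|\le R$, both $[f-2/T,f-1/T]$ and $[f+1/T,f+2/T]$ meet $G\cup[-R,R]$, because $\pm R$ are density points of $G$. Form the rectangle whose vertical sides pass through two such points and whose horizontal sides lie on $y=\pm1/T$. By Harnack's inequality, $\mathcal P[\log^-w_0]\le A$ on all four sides. Thus (19) gives $|F(z)|\le A|y|^{-1/2}\|F\|_{w_0}$ there.

The sides are at distance at least $1/T$ from $f$. Cauchy's formula therefore yields $|F(f)|\le A\sqrt T\,\|F\|_{w_0}$, which proves (20).

*Step 3: Case 1.* For $0<\eta\le1$, put $v=\eta\mathbb 1_{[-R,R]}$ and $w'=\max(S_N,v)$. Since $w'\ge\eta w_0$, (20) gives $vK_T^{w'}\le AT$, with $A$ independent of $\eta$.

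Cover $[-W,W]$ by finitely many small intervals, and apply Step 1 and Lemma 3(b) to $w'+\theta S_X$. On $[-W,W]$ we obtain
$$
K_T^{w'+\theta S_X}\le K_T^{w'}=O(T),\qquad\limsup\frac{K_T^{w'+\theta S_X}}T\le\frac1{w'+\theta S_X}\quad\text{a.e.}
$$
By (5) and the reverse Fatou lemma, $\limsup I_T(S_X|w')/T\le C_{\rm av}$. Lemma 2 now gives
$$
\limsup C(T)\le C_{\rm av}+A\int_{-R}^R\log^+\frac\eta{S_N}.
$$
The last integral tends to zero as $\eta\downarrow0$, by (12) and dominated convergence.

*Step 4: A global kernel bound.* Let $m$ be moderate, and fix $\gamma'\in(\gamma,1)$. By Ingham's construction [13], there is an even $\psi\ge0$, supported in $[-1/2,1/2]$, with
$$
\int\psi=1,\qquad|\hat\psi(x)|\le Ae^{-|x|^{\gamma'}}\quad(x\in\mathbb R). \tag{21}
$$
The function $\chi=\mathbb 1_{[-1,1]}*\psi$ equals 1 on $[-1/2,1/2]$. Hence every $F\in\mathcal W_T$ is reproduced by convolution with $T\hat\chi(Tx)$, and $|\hat\chi|\le2|\hat\psi|$. Put $\Psi_T(x)=4T|\hat\psi(Tx)|^2$. Cauchy–Schwarz and (13) give, for $T\ge1$,
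$$
K_T^w\le T\,\Psi_T*\frac1w,\qquad\Psi_T*m\le Am,\qquad\Psi_T*\frac1m\le\frac Am. \tag{22}
$$

*Step 5: Cases 2 and 3.* In both cases $\int\log^+(m/S_N)<\infty$. For $0<\eta\le1$, put $w'=\max(S_N,\eta m)$. By (22), $\eta mK_T^{w'}\le mK_T^m\le AT$, with $A$ independent of $\eta$. Also, $w'$ satisfies (12), because $m$ does.

Split $S_X$ at $|f|=R$. Apply Lemma 2 and (6), then case 1 to the low-frequency part, and (7) and (22) to the rest. This gives
$$
\limsup C(T)\le C_{\rm av}+A\int\log^+\frac{\eta m}{S_N}+\frac12\limsup_{T\to\infty}\int_{|f|>R}S_X\Big(\Psi_T*\frac1{w'}\Big).
$$
In case 3, the last integral is at most $A\eta^{-1}\int_{|f|>R}S_X/m$.

In case 2, for large $R$, it is at most
$$
\int\frac{\Psi_T*(m\mathbb 1_{\{|f|>R\}})}{w'}.
$$
This integrand is bounded by $Am/w'\le A\eta^{-1}\min(1,m/S_N)$, which is integrable. It tends to zero on $(-R,R)$ as $T\to\infty$. The upper limit of the integral is therefore at most $A\int_{|f|\ge R}m/w'$.

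In either case, let $R\to\infty$ and then $\eta\downarrow0$. This completes the proof. ∎

## Appendix B: Proof of Theorem 2

*Step 1: The majorant.* Take the branch $\sqrt{\Delta(z)}\sim z^p$ in the upper half-plane, and define
$$
M(z)=\operatorname{Im}\int_{b_p}^z\frac{Q(t)}{\sqrt{\Delta(t)}}\,\mathrm dt\quad(y\ge0),\qquad M(\bar z)=M(z).
$$
The integrand is real on $E$. On each stopband it is purely imaginary and has integral zero, and its imaginary part changes sign once, from positive to negative. Hence $M=0$ on $E$, $M>0$ on the stopbands, and $M$ is harmonic in $\mathbb C\setminus E$.

At infinity the integrand is $1+c_1/z+O(|z|^{-2})$, with $c_1$ real. Since $M$ vanishes on both half-lines of $E$, we have $c_1=0$. Thus $M-|y|$ is bounded, and it is the Poisson integral of its boundary values. Consequently,
$$
|y|\le M(z)\le|y|+A,\qquad\nu(f)=\lim_{z\to f,\ y\ne0}\frac{M(z)}{|y|}=1+\frac1\pi\int_{\mathbb R\setminus E}\frac{M(t)}{(t-f)^2}\,\mathrm dt \tag{23}
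$$
for $f\in\operatorname{int}E$. In particular, $\nu>1$.

The function $M$ is subharmonic in $\mathbb C$, and $|M(z)-M(z')|\le A|z-z'|^{1/2}$ for $|z-z'|\le1$. Hence $TM$ varies by a bounded amount on any disk of radius $T^{-2}$, for $T\ge1$.

*Step 2: Lower bound.* Let $w$ be a PSD that vanishes outside $E$, and let $f_0\in\operatorname{int}E$ be a Lebesgue point of $w$. We prove that
$$
\liminf_{T\to\infty}K_T^w(f_0)/T\ge\nu(f_0)/w(f_0). \tag{24}
$$
Fix $0<\kappa<\nu(f_0)$. By (23), there is $r>0$ such that $\pi M(z)\ge\pi\kappa|y|+2y^2$ for $|z-f_0|\le2r$. In this disk, the function
$$
g(z)=\mathrm{sinc}(\kappa T(z-f_0))\,e^{-T(z-f_0)^2}
$$
satisfies $|g|e^{-\pi TM}\le e^{-T|z-f_0|^2}$. Let $0\le\zeta\le1$ be a smooth cutoff, supported in the disk and equal to 1 for $|z-f_0|\le r$. Then $h=g\,\bar\partial\zeta$ satisfies $|h|e^{-\pi TM}\le Ae^{-Tr^2}$.

Hörmander's theorem [14, Th. 4.4.2] states that, for subharmonic $\varphi$ on $\mathbb C$, the equation $\bar\partial u=h$ has a solution with
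$$
\int_{\mathbb C}|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|h|^2e^{-\varphi},
$$
provided that the right side is finite. We take $\varphi=2\pi TM$.

On a disk $D$ of center $z$ and radius $\delta$, subtracting the Cauchy transform of $h\mathbb 1_D$ and using the mean value property gives
$$
|u(z)|\le A\delta^{-1}\|u\|_{\mathcal L^2(D)}+A\delta\sup_D|h|.
$$
With $\delta=T^{-2}$, we obtain
$$
|u(z)|\le AT^2e^{-Tr^2}(1+|z|^2)e^{\pi TM(z)}.
$$

Let $\psi$ be as in (21), with any $0<\gamma'<1$, and put $F(z)=(\zeta g-u)(z)\,\hat\psi(z-f_0)$. This function is entire, has exponential type at most $\pi(T+1)$, and is square-integrable on $\mathbb R$. By the Paley–Wiener theorem, $F\in\mathcal W_{T+1}$. Moreover, $F(f_0)\to1$. Since $M=0$ wherever $w>0$,
$$
\|F\|_w\le\left[\frac{(\Phi_{\kappa T}*w)(f_0)}{\kappa T}\right]^{1/2}+AT^2e^{-Tr^2}.
$$
Letting $T\to\infty$ and then $\kappa\uparrow\nu(f_0)$ proves (24).

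To prove (a), replace $S_X$ by $S_X\mathbb 1_E$, which can only decrease $I(T)$. Then apply (5), (24) and Fatou's lemma. If $0<C_{\rm av}<\infty$, then $S_X=0$ a.e. outside $E$, so $C_E>C_{\rm av}$.

*Step 3: Upper bound.* Now let $w\ge m$ on $E$, choose $\psi$ with $\gamma'>\gamma$, and let $T\ge1$. Given $F\in\mathcal W_T$ and $f\in\operatorname{int}E$, put $H(z)=F(z)\hat\psi(z-f)$. Then $H\in\mathcal W_{T+1}$ and $H(f)=F(f)$. By (13) and (21),
$$
\|H\|_{\mathcal L^2(E)}^2\le A\|F\|_w^2/m(f). \tag{25}
$$

Let $\alpha=\max_E|H|$. The function $\log|H|-\pi(T+1)M$ is subharmonic and bounded above in $\mathbb C\setminus E$. The maximum principle gives $|H|\le\alpha e^{\pi(T+1)M}$. Cauchy's estimate on disks of radius $T^{-2}$ then gives $|H'|\le AT^2\alpha$ on $E$. Hence $|H|\ge\alpha/2$ on a subinterval of $E$ of length $1/(AT^2)$, and $\alpha\le AT\|H\|_{\mathcal L^2(E)}$. Therefore
$$
|H(z)|\le AT\,\|H\|_{\mathcal L^2(E)}\,e^{\pi(T+1)M(z)}. \tag{26}
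$$

Fix $\kappa>\kappa'>\nu(f)$. On a small disk around $f$, we have $M\le\kappa'|y|$ and $|\hat\psi(z-f)|\ge1/2$. By (25) and (26),
$$
|F(z)|e^{-\pi\kappa T|y|}\le AT\,\|F\|_w\,e^{-\pi(\kappa-\kappa')T|y|}
$$
on this disk, where $A$ may depend on $f$. The last exponential has integral $O(1/T)$ over the boundary circle, so (10) holds. Lemma 3(b) and the continuity of $\nu$ give
$$
\limsup_{T\to\infty}K_T^w/T\le\nu/w\qquad\text{a.e. on }E. \tag{27}
$$

*Step 4: Domination.* Put $d=\min(1,\operatorname{dist}(f,\partial E))$. Choose an interval $J\subset E$ containing $f$, of a fixed length depending only on $E$, with $\operatorname{dist}(f,\partial J)\ge d/A$.

By (23) and (26), $|H|\le e^{AT}\|H\|_{\mathcal L^2(E)}$ on an ellipse of fixed shape whose foci are the endpoints of $J$. Truncating the Chebyshev series of $H$ therefore gives a polynomial $q$ of degree at most $AT$ with $|H-q|\le\|H\|_{\mathcal L^2(E)}$ on $J$.

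The orthonormal Legendre polynomials on $[-1,1]$ are uniformly bounded by $A(1-x^2)^{-1/4}$. Hence $|q(f)|^2\le ATd^{-1/2}\int_J|q|^2$. Also $d^{-1/2}\le A\nu(f)$, since $\nu>1$ and $Q$ does not vanish on $\partial E$. Combining these bounds with (25), we obtain
$$
K_T^w(f)\le AT\,\nu(f)/m(f),
$$
with $A$ independent of $f$, $T$ and $w$.

By (7), $I(T)$ is finite. Finally, take $w=S_N+\theta S_X$. By (24) and (27), $K_T^w/T\to\nu/w$ a.e. on $E$. Dominated convergence in (5) proves (b). ∎

## Appendix C: Proof of Theorem 3

*Step 1: Finiteness.* We show that $K_T^{S_N}$ is comparable to $1/m$ for each fixed $T$. Let $\psi$ be as in (21), with $\gamma'>\gamma$. The function $F(x)=\hat\psi(T(x-f))$ belongs to $\mathcal W_T$ and satisfies $F(f)=1$. The first envelope condition and (13) give $\|F\|_{S_N}^2\le A_Tm(f)$. Thus $K_T^{S_N}\ge1/(A_Tm)$.

For the reverse bound, we use the Logvinenko–Sereda theorem [15]: if $G$ has measure at least $c_0$ in every interval of length $L$, then $\int_{\mathbb R}|H|^2\le A_T\int_G|H|^2$ for all $H\in\mathcal W_{T+1}$. Take $G=\{S_N\ge c_0m\}$ and $H(x)=F(x)\hat\psi(x-f)$, with $F\in\mathcal W_T$ arbitrary. Then
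$$
|F(f)|^2\le(T+1)\int_{\mathbb R}|H|^2\le A_T\int_G|H|^2\le A_T\frac{\|F\|_{S_N}^2}{m(f)}.
$$
By (7), $I(T)<\infty$ if and only if $\int S_X/m<\infty$.

*Step 2: Sufficiency.* If (18) holds, apply case 3 of Theorem 1 with $cm$ in place of $m$.

*Step 3: Necessity when there is a stopband.* Suppose that $S_N$ vanishes a.e. on an interval. For large $R$, the signal $S_X=S_N\mathbb 1_{[-R,R]}$ has $\int S_X/m<\infty$ and $0<C_{\rm av}<\infty$. By Theorem 2(a), it violates (2).

*Step 4: Weak signals with large rates.* From now on, assume that (18) fails and that there is no stopband. For $k\ge1$, put
$$
c_k=\frac{2^{-k}}{4k},\qquad G_k=\{c_km\ge eS_N\}.
$$
On $G_k$ we have $\log(c_km/S_N)\ge1$. The integral of this function over $G_k$ is infinite, since (18) fails for $c=c_k/e$. Hence there is a bounded symmetric set $B_k\subset G_k$ with
$$
|B_k|\le4k,\qquad\int_{B_k}\log\frac{c_km}{S_N}\ge4k.
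$$
Indeed, if $|G_k|>4k$, take a bounded symmetric subset of measure $4k$. Otherwise take a large truncation of $G_k$.

The signal $s_k=c_km\mathbb 1_{B_k}$ satisfies $\int s_k/m\le2^{-k}$, and its Shannon integral (1) is at least $2k$. By the lower bound in Theorem 1, there are integers $T_1<T_2<\cdots$ such that
$$
I_T(s_k|S_N)>kT\qquad(T\ge T_k).
$$

*Step 5: Concentrating the spectra.* Divide the frequency axis into cells $J=[j\delta,(j+1)\delta)$, and put $p_J=\int_Js_k$. Only finitely many $p_J$ are nonzero. Since there is no stopband, each cell contains a set of positive measure on which $S_N\ge\eta_J$, for some $\eta_J>0$. Choose subsets $U_J$ of these sets, of positive measure and symmetrically about the origin, and define
$$
\tilde s_k=\sum_J\frac{p_J}{|U_J|}\mathbb 1_{U_J}.
$$

For each integer $n\in[T_k,T_{k+1}]$, choose $V\subset\mathcal W_n$ with $I_V(s_k|S_N)>kn$. As $\delta\to0$, we have $\Gamma_V(\tilde s_k)\to\Gamma_V(s_k)$ and $\int\tilde s_k/m\to\int s_k/m$, uniformly in the choice of the $U_J$. We can therefore fix $\delta$ so that, for every such choice,
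$$
\int\frac{\tilde s_k}m\le2^{1-k},\qquad I_n(\tilde s_k|S_N)>kn\quad(T_k\le n\le T_{k+1}).
$$
The Shannon integral of $\tilde s_k$ is at most
$$
\frac12\sum_J|U_J|\log\left(1+\frac{p_J}{\eta_J|U_J|}\right).
$$
Taking the sets $U_J$ small enough makes this less than $\varepsilon2^{-k}$.

Finally, let $S_X=\sum_k\tilde s_k$. Then $\int S_X/m\le2$. Since $m$ is bounded, the signal has finite power, and every $I(T)$ is finite by Step 1. Subadditivity of $\log(1+x)$ gives $C_{\rm av}<\varepsilon$. For $T_k\le T\le T_{k+1}$, monotonicity gives
$$
I(T)\ge I_{\lfloor T\rfloor}(\tilde s_k|S_N)>k\lfloor T\rfloor.
$$
Hence $C(T)\to\infty$, which completes the proof. ∎
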